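\documentclass[draftcls, onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ul}[1]{\underline{#1}}

\begin{document}

\title{A Midpoint Proof of the Exactness Criterion for Uncoded LP Detection in the Presence of ISI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of a 2007 preprint of Taghavi and Siegel states that uncoded linear programming (LP) detection on an ISI channel is exact for all received sequences if and only if no negative check node lies on a cycle of the channel's Tanner graph. We prove the ``if'' part from one polynomial identity, which writes a fractional optimum as the midpoint of two explicit feasible points. The ``only if'' part is false, as the channel $2+D-D^2$ shows. The correct condition, known in quadratic optimization, is that every cycle has an even number of negative check nodes. We prove both directions of this corrected theorem, with the same identity giving sufficiency.
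\end{abstract}

\section{Introduction}
On a channel with intersymbol interference (ISI), trellis-based maximum-likelihood (ML) detection has a cost that is exponential in the channel memory. Taghavi and Siegel \cite{TS} proposed solving a linear program (LP) instead. They replace each product of two symbols in the ML metric by a new variable, tie it to the two symbols by a parity check, and relax the checks as in LP decoding \cite{Feldman}. Each check inherits a coefficient from the metric. Their main result \cite[Theorem~1]{TS} asserts that, without coding, the relaxation is always exact if and only if every check on a cycle has a nonnegative coefficient. They call this the weak nonnegativity condition (WNC). Their proof locates the breakpoints of a piecewise-linear function, forms a graph of active equations, contracts it, and counts the equations that remain.

The same relaxation has a long history in 0-1 optimization, where the relevant property is \emph{balance} in the sense of Harary \cite{Harary}: each cycle has an even number of negative edges. Hansen and Simeone \cite{HS} related balance to total unimodularity. Misener \emph{et al.} \cite{MSF} showed that it characterizes the bilinear functions whose convex envelope is given by the relaxation, and Boland \emph{et al.} \cite{Boland} derived a two-sided version from half-integrality and cut weights. Weller \emph{et al.} \cite{WRS} treated balanced graphical models by perturbation arguments. The simplest earlier proof of sufficiency that we know complements some of the bits, so that all coefficients become nonnegative, and then rounds all bits at a common random threshold, as in Bertsimas \emph{et al.} \cite{BTV}.

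In this work, we obtain sufficiency by factoring a difference of two squares. In bipolar coordinates, each relaxed symbol $u$ is moved by $(1-u^2)/2$ in each of the two directions. This gives two feasible points whose midpoint is the given optimum, so at an optimal vertex $u^2=1$. The argument needs no reduction to nonnegative coefficients, no random rounding, and no case distinction.

The theorem of \cite{TS} cannot be proved exactly as printed, because WNC is not necessary.\footnote{All references to \cite{TS} are to the arXiv preprint. We have not compared its theorem with that of the later journal version \cite{TSjournal}, and we claim no priority for the correction.} We prove its sufficiency part in full, give a counterexample to its necessity part, and prove the equivalence with balance in place of WNC. The balance criterion is not new; what we offer is the proof of sufficiency. The elimination of the state variables and the use of the zero received sequence for necessity are ideas of \cite{TS}, and are rederived here. In 0-1 coordinates, our two points come from writing $x$ as the average of $x^2$ and $2x-x^2$. This is a classical device, used for instance to show that the extreme positive contractions of an operator algebra are projections. We are not aware of an earlier use of it for this relaxation.

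Section II sets up the channel and the LP. Section III contains the proof, the counterexample, and the consequences for stationary channels. Section IV is a brief conclusion.

\section{Relaxation of the Detection Problem}
\subsection{Channel Model and ML Detection}
A sequence $\ul{u}\in\{-1,1\}^n$ is transmitted, and the received vector $\ul{r}$ is $H\ul{u}$ plus white Gaussian noise. For a partial-response (PR) channel $h(D)=\sum_{i=0}^{\mu}h_iD^i$, the matrix used in \cite{TS} is the $n\times n$ matrix $H_{kt}=h_{k-t}$, where $h_i=0$ outside $0\le i\le\mu$. Until Section III-B, $H$ may be any real matrix with $n$ columns, so two-dimensional and MIMO channels are included.

Put $\ul{q}=H^T\ul{r}$ and $\lambda_{st}=-(H^TH)_{st}$ for $s\neq t$. Since $u_t^2=1$, minimizing $\|\ul{r}-H\ul{u}\|_2^2$ is the same as maximizing
\begin{equation}
\label{ML}
\sum_t q_tu_t+\sum_{st\in E}\lambda_{st}u_su_t,
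\end{equation}
where $E$ is the set of unordered pairs with $\lambda_{st}\ne0$. Let $G$ be the graph on $\{1,\ldots,n\}$ with edge set $E$, and give the edge $st$ the sign $\sigma_{st}=\operatorname{sgn}\lambda_{st}$.

The PR Tanner graph of \cite{TS} is obtained by placing a check node on each edge of $G$ and attaching to it a state node of degree one. The two graphs therefore have the same cycles, and WNC says that no negative edge of $G$ lies on a cycle. As in \cite{TS}, checks with coefficient zero are omitted.

\subsection{Problem Relaxation}
The LP detector minimizes $\sum_tq_tx_t+\sum_{st\in E}\lambda_{st}z_{st}$ subject to $0\le x_t\le1$ and
\[
|x_s-x_t|\le z_{st}\le 1-|x_s+x_t-1|.
\]
In the bipolar coordinates $u_t=1-2x_t$ and $w_{st}=1-2z_{st}$, this reads
\begin{align}
\label{LP}
\text{Maximize}\quad&\sum_tq_tu_t+\sum_{st\in E}\lambda_{st}w_{st},\nonumber\\
\text{Subject to}\quad&\ul{u}\in[-1,1]^n,\nonumber\\
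&|u_s+u_t|-1\le w_{st}\le1-|u_s-u_t|,\quad st\in E.
\end{align}
We call a feasible point \emph{integral} if $\ul{u}\in\{-1,1\}^n$. The constraints then force $w_{st}=u_su_t$, so an integral optimum of (\ref{LP}) maximizes (\ref{ML}).

For every $\ul{u}\in[-1,1]^n$, the interval allowed for $w_{st}$ is nonempty, because $|u_s+u_t|+|u_s-u_t|=2\max(|u_s|,|u_t|)\le2$. The unique best choice in this interval is the endpoint
\begin{equation}
\label{W}
W_{st}(\ul{u})=\sigma_{st}\big(1-|u_s-\sigma_{st}u_t|\big).
\end{equation}
Thus $(\ul{u},W(\ul{u}))$ is feasible for every $\ul{u}\in[-1,1]^n$, and every optimum has this form.

\section{Exactness Analysis of Uncoded Detection}
An LP can have several optima, so we first fix the meaning of exactness. Recall that a \emph{vertex} is a feasible point that is not the midpoint of two distinct feasible points, and that the optima of an LP over a polytope are the convex combinations of its optimal vertices.

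\begin{definition}
\label{proper}
A channel is \emph{LP-proper} if, for every transmitted sequence and every noise configuration, all optimal vertices of (\ref{LP}) are integral.
\end{definition}

On such a channel, the LP optima are precisely the convex combinations of the ML solutions. In particular, a unique ML solution is also the unique LP solution. One could instead ask only that some optimum be integral; Theorem \ref{main} shows that this defines the same class of channels.

\subsection{LP-Proper Channels: A Midpoint Argument}
\begin{theorem}
\label{main}
In the absence of coding, a channel is LP-proper if and only if it satisfies the following condition.
\begin{quote}
\textbf{Balance Condition (BC)}: Every cycle of $G$ has an even number of negative edges.
\end{quote}
More precisely, under BC all optimal vertices of (\ref{LP}) are integral for every $\ul{q}\in\mathbb{R}^n$. If BC fails, no optimum is integral when $\|\ul{q}\|_1<2\min_{st\in E}|\lambda_{st}|$.
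\end{theorem}

Under WNC, every cycle has no negative edges at all. Hence Theorem \ref{main} contains the sufficiency part of \cite[Theorem~1]{TS}. We use BC in the following standard form.

\begin{lemma}[Harary \cite{Harary}]
\label{signs}
BC holds if and only if there is an $\ul{\epsilon}\in\{-1,1\}^n$ with $\sigma_{st}=\epsilon_s\epsilon_t$ for all $st\in E$.
\end{lemma}
\begin{IEEEproof}
Given $\ul{\epsilon}$, the signs around a cycle multiply to $1$, since each $\epsilon_t$ on it occurs twice. Given BC, root each tree of a spanning forest, and let $\epsilon_t$ be the product of the signs on the path from the root to $t$. For an edge $st$, the signs on the forest path from $s$ to $t$ multiply to $\epsilon_s\epsilon_t$. The edge either is this path or closes a cycle with it, so $\sigma_{st}=\epsilon_s\epsilon_t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]

\emph{1) Sufficiency:} Take $\ul{\epsilon}$ from Lemma \ref{signs}, let $(\ul{u},W(\ul{u}))$ be an optimal vertex, and put
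\begin{equation}
\label{split}
u_t^{\pm}=u_t\pm\epsilon_t\,\frac{1-u_t^2}{2}.
\end{equation}
Both $\ul{u}^{+}$ and $\ul{u}^{-}$ lie in $[-1,1]^n$, because $(1-u_t^2)/2\le1-|u_t|$. On every edge we have $\sigma_{st}\epsilon_t=\epsilon_s$, so factoring $u_s^2-u_t^2$ gives
\begin{equation}
\label{identity}
u_s^{\pm}-\sigma_{st}u_t^{\pm}
=(u_s-\sigma_{st}u_t)\Big(1\mp\epsilon_s\,\frac{u_s+\sigma_{st}u_t}{2}\Big).
\end{equation}
The two values of the last factor are nonnegative and have average $1$. By (\ref{W}), $(\ul{u},W(\ul{u}))$ is therefore the midpoint of the feasible points $(\ul{u}^{\pm},W(\ul{u}^{\pm}))$. As it is a vertex, $\ul{u}^+=\ul{u}^-$; that is, $u_t^2=1$ for all $t$.

\emph{2) Necessity:} The feasible point $(\ul{0},W(\ul{0}))$ has value $\Lambda=\sum_{st\in E}|\lambda_{st}|$. If BC fails, then by Lemma \ref{signs} every integral point has $u_su_t=-\sigma_{st}$ on some edge, so its value is at most
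\[
\|\ul{q}\|_1+\Lambda-2\min_{st\in E}|\lambda_{st}|.
\]
This is less than $\Lambda$ in the stated range of $\ul{q}$. That range contains $\ul{q}=\ul{0}$, which occurs when the noise cancels the channel output.
\end{IEEEproof}

\begin{remark}
Identity (\ref{identity}) replaces the breakpoint, contraction, and counting steps of \cite{TS}. A perturbation by a small constant step has to separate integral from fractional coordinates, separate active from inactive terms, and then choose the step. Here the step vanishes by itself at $u_t=\pm1$, and (\ref{identity}) shows that it never reverses the sign inside an absolute value. Threshold rounding is also short, and our saving over it is in ingredients more than in lines. It complements bits, introduces a random threshold, and computes the expectation of each bit and each parity, thereby averaging up to $n+1$ points. The proof above averages two points and checks one factorization.
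\end{remark}

The same computation gives the half-integrality result \cite[Corollary~1]{TS}.

\begin{corollary}
\label{half}
For any uncoded channel, every optimal vertex of (\ref{LP}) has $\ul{u}\in\{-1,0,1\}^n$; equivalently, $\ul{x}\in\{0,\frac12,1\}^n$.
\end{corollary}
\begin{IEEEproof}
Replace $\epsilon_t$ by $u_t$ in (\ref{split}); the two points stay in $[-1,1]^n$. With $a=u_s$ and $b=\sigma_{st}u_t$, we now have
\[
u_s^{\pm}-\sigma_{st}u_t^{\pm}=(a-b)\Big(1\pm\frac{1-a^2-ab-b^2}{2}\Big).
\]
Since $0\le a^2+ab+b^2\le3$, the two values of the last factor are again nonnegative with average $1$. As before, $\ul{u}^+=\ul{u}^-$, which now means that $u_t(1-u_t^2)=0$.
\end{IEEEproof}

\subsection{Implications for the WNC}
\begin{corollary}[WNC Is Not Necessary]
\label{counter}
For every $n\ge3$, the uncoded channel $h(D)=2+D-D^2$ is LP-proper and violates WNC.
\end{corollary}
\begin{IEEEproof}
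The nonzero coefficients are $\lambda_{t-1,t}=-1$ for $2\le t<n$, $\lambda_{n-1,n}=-2$, and $\lambda_{t-2,t}=2$ for $3\le t\le n$. The triangle on $\{1,2,3\}$ has two negative edges, so WNC fails. On the other hand, $\epsilon_t=(-1)^t$ satisfies $\sigma_{st}=\epsilon_s\epsilon_t$ on every edge, so BC holds and Theorem \ref{main} applies.
\end{IEEEproof}

The counterexample does not depend on how Definition \ref{proper} treats ties. Changing the sign of every second symbol and every second received sample turns its LP into that of $2-D-D^2$, a channel that satisfies WNC. The gap in \cite{TS} is the assertion that the cyclic system
\[
x_{i_1}+x_{i_2}=x_{i_2}+x_{i_3}=\cdots=x_{i_l}+x_{i_1}=1,
\]
numbered (16) there, has full rank. This is true only for odd $l$. For even $l$, the system has the integral solution $(0,1,\ldots,0,1)$.

When the edge effects of a PR channel are removed, for instance by also observing the last $\mu$ outputs, the coefficients depend only on the lag. We can then list the LP-proper channels.

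\begin{corollary}
\label{stationary}
Suppose that $\lambda_{st}=\lambda_{|s-t|}$, that $J=\{j\ge1:\lambda_j\ne0\}$ is a nonempty subset of $\{1,\ldots,\mu\}$, and that $n\ge2\mu$. Let $d=\gcd J$. The uncoded channel is LP-proper if and only if, for some $c\in\{-1,1\}$,
\begin{equation}
\label{pattern}
\operatorname{sgn}\lambda_j=c^{\,j/d}\quad\text{for all }j\in J.
\end{equation}
\end{corollary}
\begin{IEEEproof}
If (\ref{pattern}) holds, then $\epsilon_t=c^{\lfloor t/d\rfloor}$ verifies BC.

Conversely, assume BC and write $\sigma_j=\operatorname{sgn}\lambda_j$. We claim that every integer relation $\sum_{j\in J}m_jj=0$ implies $\prod_j\sigma_j^{m_j}=1$. Take $|m_j|$ steps equal to $j\operatorname{sgn}m_j$ for each $j$, and order them into a walk starting at $\mu$ as follows. From a position $p\le\mu$ use a positive step, and from $p>\mu$ use a negative one. As long as steps remain, one of the required sign is available, because the remaining steps sum to $\mu-p$. The walk stays in $\{1,\ldots,2\mu\}$, so it is a closed walk in $G$. By Lemma \ref{signs}, its signs multiply to $1$, which proves the claim.

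Now write $d=\sum_ja_jj$ with integers $a_j$, and put $c=\prod_j\sigma_j^{a_j}$. For $k\in J$, the relation $k-(k/d)\sum_ja_jj=0$ gives $\sigma_k=c^{k/d}$.
\end{IEEEproof}

Among the LP-proper channels of Corollary \ref{stationary}, WNC misses exactly those with $c=-1$ and $|J|\ge2$. Indeed, $G$ has no negative edges if $c=1$, and no cycles if $|J|=1$. In the remaining case, choose $j\in J$ with $j/d$ odd and any other $k\in J$. The cycle through $1$, $1+j$, $1+j+k$, and $1+k$ then contains a negative edge.

\section{Conclusion}
Uncoded LP detection is exact for all received sequences precisely when the signed graph of the channel is balanced. We derived sufficiency from the single factorization (\ref{identity}), and necessity by comparing the integral points with the center of the cube. This proves the sufficiency of the WNC of Taghavi and Siegel, and shows that their necessity claim holds once WNC is replaced by balance. A cubic version of the factorization gives half-integrality of the optimal vertices for all uncoded channels.

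\end{document}
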